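# The Verification Cost of False Priority Claims in School Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

School priorities rest on claims that are costly to check, and one false claim can change assignments throughout the market. We ask how many perfect, sequential checks are needed to recover the fully verified deferred-acceptance matching when an unknown set of $f$ claims is false. Let $\nu$ be the number of students plus the number of seats. Verifying a new provisional assignment after each discovery guarantees $O(\nu(f+1))$ checks. Our main result is a deterministic polynomial-time procedure that recovers the exact matching with $O(\nu(f+1)^{2/3}\log^2\nu)$ checks, for all preferences, capacities, and tier structures, without knowing $f$. Conversely, if $f\ge1$ and $\nu\ge11f^{5/4}$, every deterministic procedure that always returns a stable matching needs at least $\nu f^{1/24}/25$ checks in the worst case, even with one positive tier. The optimal exponent remains open.

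## 1 Introduction

An admissions authority that ranks applicants by residence, income, or sibling status must decide which of their claims to examine. If it examines them during the matching process, it pays for many applications that are later rejected. If it waits for a provisional assignment, each false claim it finds can start a chain of reassignments resting on claims it has not yet examined. How much verification does an exact outcome require?

Bansal, Ertemel, Kumar, and Pham (2026) formulate this problem for student-proposing deferred acceptance (DA). They characterize the claims that can affect a single school decision and give a procedure that reproduces every round of fully verified DA. Their bound on checks concerns one decision and assumes that the outstanding claims are valid. They leave the total number of checks open.

Let the market have $n$ students, $m$ schools, and $Q$ seats. Write $\nu=n+Q$, and let $f$ be the number of false claims. Reproducing every round of DA can take order $\nu^2$ checks even when $f=0$ (Example 2.1). Confirming a provisional outcome takes only $n+m$: it suffices to check the admitted students and the head of each waiting list (Proposition 3.5). Repeating this after each discovery costs at most $(f+1)(n+m)$, whereas an authority that knew where to look would need at most $n+m+f$. The question is where the true cost lies between these two bounds.

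Our main result, Theorem 4.6, shows that the multiplicative bound can be improved by a power of $f$. A deterministic polynomial-time procedure always returns the fully verified DA matching and makes
$$O\bigl(\nu\,(f+1)^{2/3}\log^2\nu\bigr)$$
checks. It assumes nothing about preferences or the location of the false claims. When false claims are about as numerous as participants, the guarantee is $O(\nu^{5/3}\log^2\nu)$, compared with $O(\nu^2)$ for blanket verification and for repeated rerunning.

The procedure verifies hypothetical fractional assignments in which every student and seat may be out of balance by about $g/\nu$, for a parameter $g$. This slack absorbs rejection chains, so $g$ false claims can be processed with about $\nu$ checks. Each verified assignment then gives weak evidence about the location of the exact cutoffs, and about $g^2$ such assignments suffice. Up to logarithms the cost is $\nu(f/g+g^2)$, which is smallest near $g=f^{1/3}$. The final matching is integral and respects the original capacities.

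Our second result, Theorem 5.5, shows that the additive bound is unattainable by deterministic procedures. For $f\ge1$ and $\nu\ge11f^{5/4}$, finding any stable matching can require $\nu f^{1/24}/25$ checks. Thus, when $f$ is of order $\nu^{a}$ with $0<a<4/5$, the optimal deterministic number of checks per participant lies between $f^{1/24}$ and $f^{2/3}$, up to constant and logarithmic factors.

Section 2 defines the model. Section 3 identifies checks that settle the matching. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 discusses their scope and concludes.

### 1.1 Institutional motivation

Bansal et al. (2026) describe withdrawn offers in England and cancelled admissions in Ahmedabad after claims were found to be false. They prove that truthful reporting is weakly dominant in their model. They also observe that an ineligible student loses nothing by adding a false claim. Incentives therefore do not force $f=0$, and an authority needs a guarantee that holds when some applicants lie or make mistakes.

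### 1.2 Related literature

When preferences are unknown, finding a stable matching takes quadratically many queries (Ng and Hirschberg, 1990; Gonczarowski et al., 2019). Rastegari et al. (2013) and Bampis et al. (2024) study query minimization under partial or one-sided information. Here the reports specify a complete market, and the authority must cope with $f$ hidden errors in it.

Our description of DA adapts the fixed-point approach of Adachi (2000) and Fleiner (2003). Lemma 3.1 is a form of the nonexpansiveness studied by Feder (1995). Proposition 3.5 is a preliminary observation in the spirit of the stable improvement cycles of Erdil and Ergin (2008).

The upper bound uses two standard devices: the rebuilding schedule of Bentley and Saxe (1980), and multiplicative updating around a median (Horstein, 1963; Littlestone and Warmuth, 1994). Its plan was suggested by the algorithm of Gärtner, Haslebacher, and Hoang (2021) for the ARRIVAL problem, which cuts long chains short and recovers exactness by an outer search. Haslebacher et al. (2025) find approximate fixed points of $\ell_1$-contractions with roughly $d^2$ evaluations in dimension $d$. That bound does not help here, where $d=\nu$ and one evaluation can cost order $\nu$ checks.

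The lower bound uses certificates resembling the switching flows of Dohrau et al. (2017). It amplifies a small gap by recursion, as in Savický (2002).

## 2 Model and Verification Environment

### 2.1 Claims, priorities, and procedures

We use the model of Bansal et al. (2026). School $s$ has capacity $q_s\ge1$ and a strict baseline order $\pi_s$. Student $i$ submits a strict ranking of her acceptable schools and a tier $c_{is}\ge0$ at each. A positive tier is a *claim*. A valid claim receives its tier and a false claim receives tier $0$. Schools rank students by tier and then by $\pi_s$. The market is *binary-tier* if every claim is for tier $1$.

Let $F^*$ be the set of false claims, so $f=|F^*|$. For any set $F$ of claims, let $\mathrm{DA}(F)$ be the student-optimal stable matching for the submitted preferences when exactly the claims in $F$ are false. The benchmark is $\mu^C=\mathrm{DA}(F^*)$.

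A *check* reveals whether one claim is valid. A *procedure* observes the reports, makes checks adaptively, and returns a matching. It is *exact* if it always returns $\mu^C$. All procedures in this paper are deterministic. The *size* of the market is $\nu=n+Q$, where $Q=\sum_s q_s$.

We use two standard facts (Roth and Sotomayor, 1990, Chapter 5). First, stable matchings correspond to those of the market in which each school is split into numbered seats that share its priorities and that students rank consecutively by number. Second, the same students are unmatched in every stable matching.

### 2.2 States and excess demand

Let $V$ be the set of students and seats, so $|V|=\nu$. Join student $i$ to each seat of each school $s$ on her list by a *baseline edge* of tier $0$. If $c_{is}>0$, add a parallel *claim edge* of tier $c_{is}$.

A student orders her edges by school, then by seat number, and then by tier, higher first. A seat orders its edges by tier and then by $\pi_s$. Each list ends with two *loops*, which have one endpoint and stand for being unmatched. The list of $v$ has length $N_v\le2\nu$.

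The graph $G_F$ is obtained by deleting the claim edges of the claims in $F$. Deleted edges keep their positions in the lists.

A *state* is a vector $x\in\prod_v[0,N_v]$. The *reach* of $v$ is $t_v=x_v$ for a student and $t_v=N_v-x_v$ for a seat. A larger coordinate therefore means that a student has gone further down her list, or that a seat has a higher cutoff. Vertex $v$ *opens* its $k$th edge to the extent $\min\{1,\max\{0,t_v-k+1\}\}$.

The *mass* of an undeleted edge is the smallest opening at its endpoints, and deleted edges have mass zero. The *load* of $v$ is the total mass of its edges. The *excess* of $v$ is
$$z^F_v(x)=\begin{cases}1-\text{load of }v,&v\text{ a student},\\ \text{load of }v-1,&v\text{ a seat}.\end{cases}$$
For a vector $z$ and $W\subseteq V$, write $z(W)=\sum_{v\in W}z_v$. We abbreviate $\{v:x_v<y_v\}$ to $\{x<y\}$. Three properties follow from the definitions.

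- **(P1)** The contribution of an edge to $z^F_v$ is nonincreasing in $x_v$ and nondecreasing in the coordinate of its other endpoint. The contributions of an edge to its two endpoints cancel.
- **(P2)** If $x_v=0$, then $z^F_v(x)\ge1$. If $x_v=N_v$, then $z^F_v(x)\le-1$.
- **(P3)** If $1/\delta$ is a positive integer and $x\in\delta\mathbb Z^V$, then $z^F(x)\in\delta\mathbb Z^V$, and raising $x_v$ by $\delta$ lowers $z^F_v$ by $0$ or $\delta$.

### 2.3 An illustrative example

**Example 2.1.** There are $m$ one-seat schools and $m+1$ students. For $0\le t<m(m+1)$, let pair $t$ consist of student $t\bmod(m+1)$ and school $t\bmod m$. Students prefer smaller $t$, and baseline priority favors larger $t$. Every pair carries a valid tier-$1$ claim.

For each $t\ge m$, application $t$ displaces application $t-m$, whose student then makes application $t+1$ if it exists. If claim $t$ were the only false claim, application $t$ would be rejected instead. A procedure that reproduces the DA path must therefore check all $m^2$ claims with $t\ge m$. The next section shows that $2m+1$ checks settle the final matching.

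## 3 Which Checks Settle the Matching?

**Lemma 3.1.** *If $\{x<y\}\subseteq W\subseteq\{x\le y\}$, then $z^F(x)(W)\ge z^F(y)(W)$.*

*Proof.* Edges with two endpoints in $W$ contribute zero. We have $x\le y$ on $W$ and $x\ge y$ off $W$. By (P1), an edge with exactly one endpoint in $W$ contributes at least as much at $x$ as at $y$. ∎

The *raising process* for $F$ starts at $x=0$ and repeatedly adds $1$ to a coordinate $v$ with $z^F_v(x)\ge1$.

**Lemma 3.2.** *The raising process keeps $z^F\ge0$ and ends at the least integer zero $x^F$ of $z^F$. All coordinates of $x^F$ are positive, and the edges of positive mass at $x^F$ give the matching $\mathrm{DA}(F)$.*

*Proof.* By (P2), the process stays in range and raises every coordinate. By (P1) and (P3), it keeps $z^F\ge0$, so it ends at a zero. Let $y$ be any integer zero. If $x\le y$ and $x_v=y_v$, then $z_v^F(x)\le z_v^F(y)=0$, so $v$ is not raised. The process therefore stays below $y$.

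At an integer zero, every vertex has exactly one edge of mass one. An undeleted edge that both endpoints preferred to these would also have mass one. Hence these edges form a stable matching of $G_F$. Conversely, a stable matching gives an integer zero: set each reach to the rank of the vertex's edge, using the first loop if it is unmatched. Since $x^F$ lies below all these zeros, its matching is student-optimal in $G_F$.

Finally, a baseline edge parallel to an undeleted claim edge belongs to no stable matching, and it blocks only if the claim edge does. Such edges can be ignored, which leaves the usual market with numbered seats. ∎

Write $x^*=x^{F^*}$. The next lemma says what the excess at an arbitrary state reveals about $x^F$. The right-hand side $1$ in part (ii) drives the upper bound.

**Lemma 3.3.** *Fix $F$ and a state $x$. Let $U=\{x<x^F\}$ and $U^\circ=\{v:x_v\le x^F_v-1\}$.*

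*(i) $z^F(x)(V\setminus U)\le0$.*

*(ii) If $U^\circ\ne\emptyset$, there is a set $W$ with $U^\circ\subseteq W\subseteq U$ and $z^F(x)(W)\ge1$.*

*Proof.* For (i), apply Lemma 3.1 to the pair $(x^F,x)$ and the set $V\setminus U$.

For (ii), consider the last step of the raising process that raises a member of $U^\circ$. Let $u$ be that vertex and $y$ the state just before the step. Then $y_u=x^F_u-1\ge x_u$, and $y_v=x^F_v>x_v$ for all other $v\in U^\circ$. Put $W=\{x<y\}\cup\{u\}$. Since $y\le x^F$, we have $U^\circ\subseteq W\subseteq U$. Lemma 3.1 gives $z^F(x)(W)\ge z^F(y)(W)$. The latter is at least $1$ because $z^F(y)\ge0$ and $z^F_u(y)\ge1$. ∎

For $1\le k\le N_v$, let $e_v(k)$ be the edge whose opening at $v$ varies as $x_v$ ranges over $[k-1,k]$. From now on, when a procedure is running, $F$ denotes the set of claims found false so far.

**Definition 3.4.** Let $x$ have positive coordinates. The *marginal edge* of $v$ is $e_v(\lceil x_v\rceil)$. The *support* $C^F(x)$ consists of the marginal edges and the edges of positive mass in $G_F$. To *inspect* $x$ is to check, one at a time, the unchecked claims that have a claim edge in $C^F(x)$, stopping at the first false one. If none is false, $x$ is *confirmed*.

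If $x$ is confirmed, then
$$z^{F'}(x)=z^F(x)\qquad\text{whenever }F\subseteq F'\subseteq F^*.\tag{1}$$

**Proposition 3.5.** *Inspecting $x^F$ takes at most $n+m$ checks. If $x^F$ is confirmed, then $\mathrm{DA}(F)=\mu^C$.*

*Proof.* Since $x^F$ is the least zero, lowering any coordinate by one changes the excess. Each marginal edge is therefore undeleted and fully open at its other endpoint, if it has one. For a student, it is her matched edge. For a seat, it is a loop or the seat's best unmatched, undeleted edge among those opened by students. Its student either holds a seat at the same school or has the highest priority among those who prefer that school to their assignment. At most $n+m$ claims are thus involved.

Suppose $x^F$ is confirmed. On the cube $\prod_v[x^F_v-1,x^F_v]$ only the openings of marginal edges vary, so $z^F=z^{F^*}$ there. In particular, $x^F$ is a zero of $z^{F^*}$, and $x^*\le x^F$.

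Suppose $S=\{x^*<x^F\}$ is nonempty, and let $y=x^F-\mathbf 1_S$. Lemma 3.3(ii) for $F$ gives $z^F(y)(S)\ge1$. Lemma 3.1 for the pair $(x^*,y)$ gives $z^{F^*}(y)(S)\le0$, a contradiction. Hence $x^*=x^F$, and the edges of positive mass are the same in both graphs. ∎

A *rerun* computes $x^F$ and inspects it. It either establishes $\mu^C$ or finds a new false claim. Reruns alone thus use at most $(f+1)(n+m)$ checks. To improve on this, we use the fact that nearby states have nearly the same support. For an integer vector $b$, let $E(b)$ contain the edges $e_v(b_v-1)$ and $e_v(b_v)$, where defined. Then $|E(b)|\le2\nu$.

**Lemma 3.6.** *Let $F\subseteq F'$, let $x,y$ have positive coordinates, and suppose all loads at $y$ in $G_{F'}$ are below $2$. Then $|C^{F'}(y)|\le2\nu$. Suppose also that every $v$ outside a set $M$ satisfies $x_v=y_v$ or $x_v,y_v\in[b_v-1,b_v]$. Then at most $2|M|$ edges of $C^{F'}(y)$ lie outside $C^F(x)\cup E(b)$.*

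*Proof.* A nonmarginal edge of $C^{F'}(y)$ has mass one, and each vertex has at most one such edge. This gives the first bound.

The marginal edge at $y$ of a vertex outside $M$ is marginal at $x$ or belongs to $E(b)$. An edge of mass one that is not in $E(b)$ and has no endpoint in $M$ has the same openings at $x$, so it belongs to $C^F(x)$. This leaves at most two edges for each member of $M$. ∎

## 4 Implementing Deferred Acceptance with Fewer Checks

### 4.1 Balanced states and local repair

Fix an integer $h\ge0$ and put
$$g=2^h,\qquad \kappa=\frac g\nu,\qquad A=(2h+1)g,\qquad \eta=\frac1{2\nu}.$$
In this subsection and the next, assume $A\le\nu/2$. Fix also a *guess* $b\in\prod_v\{1,\dots,N_v\}$ for $x^*$. We will let a vertex carry a small surplus at or above its guess, and a small deficit below it.

**Definition 4.1.** A *tolerance of depth $d$*, where $0\le d\le h$, is a family of nondecreasing functions $T_v:\eta\mathbb Z\to\eta\mathbb Z$ such that $T_v=0$ on $[b_v-1,b_v)$ and
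$$(h+1-d)\kappa\le|T_v|\le(h+1+d)\kappa$$
elsewhere. The *residual* of $v$ at $x$ is $\rho_v=z^F_v(x)-\eta$. A state $x\in\eta\mathbb Z^V$ with positive coordinates is *balanced* for $(F,T)$ if
$$T_v(x_v-\eta)\le\rho_v\le T_v(x_v)\qquad\text{for all }v.$$

There is exactly one tolerance of depth $0$. At a balanced state,
$$|\rho_v|\le A/\nu,\qquad \rho_v>0\Rightarrow x_v\ge b_v,\qquad \rho_v<0\Rightarrow x_v\le b_v-1.\tag{2}$$
Since $A/\nu\le1/2$ and $\eta\le1/4$, all loads are below $2$.

A balanced state can be computed in polynomial time without checks. Start at $0$, and raise any $x_v$ by $\eta$ while $\rho_v>T_v(x_v)$. By (P2), every coordinate is raised and none leaves its range. By (P3), we have $\rho_v\ge T_v(x_v-\eta)$ just after $v$ is raised. By (P1), raising other coordinates preserves this inequality.

Given a tolerance $T$ of depth $d<h$ and a balanced state $x$, define *$T$ stiffened at $x$* by
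$$T'_v(u)=\begin{cases}0,&u\in[b_v-1,b_v),\\ T_v(u)+\kappa,&u\notin[b_v-1,b_v),\ u\ge x_v,\\ T_v(u)-\kappa,&u\notin[b_v-1,b_v),\ u<x_v.\end{cases}$$
This is a tolerance of depth $d+1$. It forces each vertex that moves appreciably to absorb $\kappa$ units of any disturbance.

**Lemma 4.2.** *Let $x$ be balanced for $(F,T)$, and let $T'$ be $T$ stiffened at $x$. Let $F'$ consist of $F$ and $\lambda$ further claims, and let $y$ be balanced for $(F',T')$. Let $M$ be the set of vertices $v$ for which $x_v\ne y_v$ and $x_v,y_v$ do not both lie in $[b_v-1,b_v]$. Then $|M|\le4\lambda/\kappa$.*

*Proof.* Let $\rho$ and $\rho'$ be the residuals at $x$ in $G_F$ and at $y$ in $G_{F'}$.

Suppose $y_v>x_v$. Then $\rho'_v-\rho_v\ge T'_v(y_v-\eta)-T_v(x_v)$.

- If $y_v-\eta\notin[b_v-1,b_v)$, this difference is at least $\kappa$, by monotonicity and stiffening.
- Otherwise it equals $-T_v(x_v)$. This is at least $\kappa$ if $x_v<b_v-1$. If $x_v\ge b_v-1$, it is zero and $v\notin M$.

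Suppose $y_v<x_v$. Then $\rho_v-\rho'_v\ge T_v(x_v-\eta)-T'_v(y_v)$.

- If $y_v\notin[b_v-1,b_v)$, this difference is again at least $\kappa$.
- Otherwise it equals $T_v(x_v-\eta)$. This is at least $\kappa$ if $x_v>b_v$. If $x_v\le b_v$, it is zero and $v\notin M$.

The edges of one claim share a student, whose load is below $2$. The newly deleted edges therefore have total mass at most $2\lambda$ at $x$. Hence $z^{F'}(x)(W)$ and $z^F(x)(W)$ differ by at most $2\lambda$ for every $W$. For $W=\{x<y\}$, Lemma 3.1 gives
$$\kappa|M\cap W|\le z^{F'}(y)(W)-z^F(x)(W)\le z^{F'}(x)(W)-z^F(x)(W)\le2\lambda.$$
For $W=\{y<x\}$, it gives
$$\kappa|M\cap W|\le z^{F}(x)(W)-z^{F'}(y)(W)\le z^{F}(x)(W)-z^{F'}(x)(W)\le2\lambda.$$
Adding the two bounds completes the proof. ∎

A tolerance can be stiffened only $h$ times. A binary schedule lets these $h$ levels serve $2^h$ successive discoveries.

**Proposition 4.3.** *There is a polynomial-time routine, the* probe *at $b$, that makes at most $(4h+4)\nu$ checks and either finds $g$ new false claims or returns a confirmed balanced state.*

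*Proof.* For $t=0,\dots,g-1$, let $F_t$ be the current set of known false claims. Compute a state $x^t$ balanced for $(F_t,T^t)$ and inspect it. Return it if it is confirmed. Otherwise one more false claim has been found, and we continue.

Here $T^0$ has depth $0$. For $t\ge1$, let $\lambda(t)$ be the largest power of two dividing $t$, put $t'=t-\lambda(t)$, and let $T^t$ be $T^{t'}$ stiffened at $x^{t'}$. The depth of $T^t$ is the number of ones in the binary expansion of $t$, which is at most $h$.

We have $|F_t\setminus F_{t'}|=\lambda(t)$. By Lemmas 4.2 and 3.6, at most $8\lambda(t)/\kappa$ edges of $C^{F_t}(x^t)$ lie outside $C^{F_{t'}}(x^{t'})\cup E(b)$. Since $\sum_{t=1}^{g-1}\lambda(t)=hg/2$, all supports together contain at most
$$|C^{F_0}(x^0)|+|E(b)|+4hg/\kappa\le(4h+4)\nu$$
edges. Distinct checks correspond to distinct edges in this union. ∎

### 4.2 What a confirmed state reveals

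Let $x$ be a confirmed balanced state with residuals $\rho$. Put
$$D=\{v:\rho_v<0\},\qquad P=\rho(V\setminus D),\qquad H=-\rho(D).$$
Call $x$ *nearly exact* if $|D|<\nu/(8A^2)$ and $P<3/8$.

We read $x$ as predicting $x^*_v<b_v$ on $D$ and $x^*_v>b_v$ off $D$. Accordingly, set $\xi_v(k)=1$ if $v\in D$ and $k<b_v$, or if $v\notin D$ and $k>b_v$. Set $\xi_v(k)=-1$ otherwise. The next proposition says that either $x$ already locates most coordinates of $x^*$, or a weighted majority of its predictions is correct.

**Proposition 4.4.**

*(i) If $x$ is nearly exact and $F\subseteq F'\subseteq F^*$, then $x^{F'}_v=\lceil x_v\rceil$ for all but at most $\nu/(4A)$ vertices.*

*(ii) Otherwise one can compute weights $w_v\ge0$, without further checks, such that*
$$\sum_v w_v\,\xi_v(x^*_v)\ge\frac14,\qquad \max_v w_v\le\frac{3A^2}\nu,\qquad \sum_v w_v^2\le\frac{3A^2}\nu.$$

*Proof.* By (2), the condition $|D|<\nu/(8A^2)$ implies $H\le1/(8A)$.

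For (i), define $U$ and $U^\circ$ relative to $x^{F'}$. By (1), every set $W$ has $z^{F'}(x)(W)\le P+\eta\nu<1$. Lemma 3.3(ii) then gives $U^\circ=\emptyset$, so $x_v<x^{F'}_v<x_v+1$ on $U$. Lemma 3.3(i) gives $\eta|V\setminus U|\le H$. Hence $|V\setminus U|\le\nu/(4A)$.

For (ii), define $U$ and $U^\circ$ relative to $x^*$, and write $\xi_v=\xi_v(x^*_v)$. By (1) and Lemma 3.3(i), we have $\rho(V\setminus U)\le0$. We claim that
$$\sum_v|\rho_v|\,\xi_v\ge\rho(W)-\rho(V\setminus U)\qquad\text{whenever }U^\circ\subseteq W\subseteq U.\tag{3}$$
Compare the two sides vertex by vertex. There is nothing to prove if $\xi_v=1$ or $\rho_v=0$, so let $\xi_v=-1$.

- If $\rho_v>0$, then $x^*_v\le b_v\le x_v$ by (2), so $v\notin U$.
- If $\rho_v<0$, then $x^*_v\ge b_v\ge x_v+1$ by (2), so $v\in U^\circ\subseteq W$.

In both cases $v$ contributes $-|\rho_v|$ to each side. This proves (3).

Suppose first that $|D|<\nu/(8A^2)$. Then $P\ge3/8$ and $H\le1/8$. Take $w_v=|\rho_v|$. With $W=U$, inequality (3) gives
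$$\sum_vw_v\xi_v\ge\rho(V)-2\rho(V\setminus U)\ge P-H\ge\frac14.$$

Suppose instead that $|D|\ge\nu/(8A^2)$. Take
$$w_v=|\rho_v|+\frac{\mathbf 1\{v\in D\}}{4|D|}.$$
If $U^\circ=\emptyset$, then (3) with $W=\emptyset$ gives $\sum_v|\rho_v|\xi_v\ge0$. The second case above also shows that $\xi_v=1$ throughout $D$, so the added weights contribute $1/4$. If $U^\circ\ne\emptyset$, Lemma 3.3(ii) supplies $W$ with $\rho(W)\ge1-\eta\nu=1/2$. Then (3) gives $\sum_v|\rho_v|\xi_v\ge1/2$, and the added weights contribute at least $-1/4$.

It remains to bound the weights. We have $|\rho_v|\le A/\nu$. The added weights, when present, are at most $2A^2/\nu$ each, and their squares sum to $1/(16|D|)\le A^2/(2\nu)$. Thus $\max_v w_v\le3A^2/\nu$ and $\sum_vw_v^2\le2A^2/\nu+A^2/\nu$. ∎

### 4.3 The procedure

Let $\Lambda=\lceil\log_2\nu\rceil$. For each vertex $v$, the procedure keeps a probability distribution $p_v$ on $\{1,\dots,N_v\}$, initially uniform. These distributions are bookkeeping devices, and no prior over false claims is assumed.

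**Definition 4.5.** *Tolerance search* stops and returns $\mathrm{DA}(F)$ as soon as a rerun confirms $x^F$. It begins with at most $\Lambda^3$ reruns and then enters phases $h=0,1,2,\dots$. If $A>\nu/2$ in phase $h$, it checks all remaining claims and returns $\mu^C$. Otherwise it repeats the following *attempt* until $g^2\Lambda^3$ attempts in that phase have failed.

1. Let $b_v$ be a median of $p_v$ for each $v$, and run the probe at $b$. If the probe finds $g$ false claims, the attempt fails.
2. If the probe returns a nearly exact state, perform at most $g$ reruns. If each finds a false claim, the attempt fails.
3. If the probe returns any other state, *update*: multiply each $p_v(k)$ by $1+\beta w_v\xi_v(k)$ and renormalize. Here $\beta=\nu/(24A^2)$, and $w$ is given by Proposition 4.4(ii).

**Theorem 4.6.** *Tolerance search is exact and runs in time polynomial in $\nu$. In every market of size $\nu$ with $f$ false claims, it makes*
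$$O\bigl(\nu\,(f+1)^{2/3}\log^2\nu\bigr)$$
*checks. If $f=0$, it makes at most $n+m$.*

*Proof.* Exactness upon termination and the bound for $f=0$ follow from Proposition 3.5. The initial reruns cost at most
$$\nu\min\{f+1,\Lambda^3\}\le\nu(f+1)^{2/3}\Lambda.$$
Every phase that is reached has $g\le\nu$. Hence $h\le\Lambda$ and $A\le3\Lambda g$.

*Cost of an attempt.* The probe costs at most $(4h+4)\nu$. Suppose it returns a nearly exact state $x$. Apply Proposition 4.4(i) and Lemma 3.6, with $\lceil x\rceil$ in place of $b$. The support of each subsequent rerun has at most $\nu/(2A)$ edges outside $C^F(x)\cup E(\lceil x\rceil)$. Since $x$ has already been inspected, the $g$ reruns cost at most $2\nu+g\nu/(2A)\le3\nu$. An attempt therefore costs $O(\nu\Lambda)$.

*Number of updates.* Let $\Phi=\sum_v\ln p_v(x^*_v)$. Initially $\Phi\ge-\nu\ln(2\nu)$, and always $\Phi\le0$. Because $b_v$ is a median, $\sum_kp_v(k)\xi_v(k)\le0$. Each normalizing constant is therefore at most one. Also $\beta w_v\le1/8$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. By Proposition 4.4(ii), an update increases $\Phi$ by at least
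$$\beta\sum_vw_v\xi_v(x^*_v)-\beta^2\sum_vw_v^2\ge\frac\beta4-\frac\beta8=\frac\nu{192A^2}.$$
No other step changes $\Phi$. Phase $h$ thus contains at most $192A^2\ln(2\nu)=O(g^2\Lambda^3)$ updates.

*Cost of a phase.* Every attempt fails, updates, or ends the procedure. Phase $h$ therefore has $O(g^2\Lambda^3)$ attempts and costs $O(\nu g^2\Lambda^4)$. The same bound covers a phase that checks all claims, since it costs at most $\nu^2<2\nu A$.

*The last phase.* Each failed attempt finds $g$ new false claims. If phase $h\ge1$ is reached, the preceding phase found at least $(g/2)^3\Lambda^3$ false claims. If phase $0$ is reached, the initial reruns found $\Lambda^3$. Thus every phase reached has $g\le2f^{1/3}/\Lambda$. The bounds for successive phases grow geometrically, so their sum is $O(\nu f^{2/3}\Lambda^2)$.

Finally, $f\le\nu^2$, so there are polynomially many attempts. Each computes polynomially many states. The unnormalized weights are products of polynomially many rationals of polynomial length, so the running time is polynomial. ∎

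Bansal et al. (2026, Section 5) prove that truthful reporting of preferences and tiers is weakly dominant under the rule $\mu^C$, when a claim is valid exactly if it states the true tier. Tolerance search implements that rule at every report profile and therefore has the same property.

## 5 Why the Cost of False Claims Is Not Additive

We construct markets in which the identity of one unmatched student encodes a Boolean function of the claims. Each level of the construction reuses eight copies of the previous level but multiplies the required checks by nine. The notation in this section is independent of Section 4.

### 5.1 Relays and switches

A *relay* is a school with as many *incumbents* as seats. The incumbents rank it first and are numbered from lowest priority upward. Every other student who lists the relay has higher baseline priority than all incumbents. No claims are made at relays. If $x$ other students arrive, with $x$ at most the capacity, the relay *releases* its first $x$ incumbents.

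**Definition 5.1.** A *switch with $J$ rounds* is a market with an entrance relay of capacity $2J$, designated output students $\ell_1,r_1,\dots,\ell_J,r_J$, and $J$ disjoint blocks of claims. Claims outside the blocks are valid. Each block $j$ has a family of permitted validity patterns, and each pattern determines a bit $\gamma_j$.

For all permitted patterns and all $0\le x\le2J$, if $x$ outside students apply to the entrance, some stable matching must admit them all and leave exactly the following students unmatched, or *released*:

- $\ell_j$ and $r_j$ for each $j\le x/2$;
- if $x=2j-1$ is odd, also $r_j$ when $\gamma_j=1$, or $\ell_j$ when $\gamma_j=0$.

We regard a single relay as a component whose outputs are its incumbents. To *direct* an output student to another component, append that component's entrance to the end of her list.

Choose an arrival count for every component. Call the counts *consistent* if each equals the number of released students directed to that component, plus any outside applicants. Consistent counts give a stable matching of the combined market. Indeed, a released student blocks nothing in her own component, an unreleased student prefers her assignment to the appended school, and arrivals outrank all incumbents.

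**Lemma 5.2.** *For all $L,J\ge1$, there is a binary-tier switch with $J$ rounds and size $4L+4J$ in which each block has $L$ claims. The permitted patterns have at most one false claim in each block, and $\gamma_j=1$ exactly when block $j$ has none.*

*Proof.* Besides the entrance, take one-seat schools $1,\dots,2L$ and students numbered $t=1-2L,\dots,2J$. Their lists are
$$t\text{ odd}:\ 1,2,3,\dots,2L;\qquad t\text{ even}:\ 2L-1,\,2L,\,2L-3,\,2L-2,\,\dots,\,1,\,2.$$
Students $1,\dots,2J$ are also the incumbents of the entrance, in that order, and put it ahead of these lists.

Give the $k$th displayed entry of student $t$ the *date* $t+k-1$. Entries at the same school have distinct dates, and every school has one entry of each date $0,\dots,2J$. Each entry carries a tier-$1$ claim, and baseline priority favors later dates. Let $r_j$ be student $2j-1-2L$ and $\ell_j$ student $2j-2L$. Block $j$ consists of the claims of date $2j-1$ at even-numbered schools. These belong to even-numbered students.

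Suppose $x$ students arrive and all claims of date $x$ are valid. Give each school its entry of date $x$, and leave students $t>x$ at the entrance. The unmatched students are those with $t\le x-2L$, as required. Any entry that a student prefers to her assignment has an earlier date, so the matching is stable.

In the remaining case, $x=2j-1$ and the claim of date $x$ at some school $2k$ is false. Assign entries as follows:

- schools $1,\dots,2k-2$ receive their entries of date $2j$;
- school $2k-1$ receives its entry of date $2j-1$;
- schools $2k,\dots,2L$ receive their entries of date $2j-2$.

All these claims are valid. Compare this assignment with that of date $2j-2$, regarding the entering student $2j-1$ as starting at position $0$. Students at schools $2k,\dots,2L$ stay. The odd-numbered student at position $2k-2$ advances one entry. All other students at positions $0,\dots,2k-1$ advance two entries.

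This is a matching, and its only newly unmatched student is the one who started at school $1$, namely $\ell_j$. Every entry a student prefers to her assignment is either the false claim or has an earlier date than the entry held by that school. The matching is therefore stable. ∎

### 5.2 Composing switches

Consider bits $\gamma_k(y)$ for positions $k=1,\dots,4$ and heights $y=1,\dots,4$. For $(\alpha,\omega)\in\{(4,0),(3,1)\}$, define a walk $y_1,\dots,y_5$ starting at $y_1=\alpha$. It drops by one at position $k$ if $y_k>\omega$ and $\gamma_k(y_k)=0$, and otherwise stays at its height.

Let $I(\alpha,\omega)=\mathbf 1\{y_5>\omega\}$, and put $\mathsf A=I(4,0)$ and $\mathsf B=I(3,1)$. Then
$$\mathsf A=\gamma_1(4)\vee\gamma_2(3)\vee\gamma_3(2)\vee\gamma_4(1).$$
If $\gamma_2(3)=\gamma_3(2)=0$, the walk from height $3$ reaches height $1$. Hence $\mathsf B\le\mathsf A$. Besides the four bits of $\mathsf A$, only $\gamma_1(3),\gamma_2(2),\gamma_3(3),\gamma_4(2)$ can affect $\mathsf B$.

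For two separate arrays of bits, define
$$\mathsf H=(\mathsf A_1\vee\mathsf A_2)\wedge\neg(\mathsf B_1\wedge\mathsf B_2).$$
This is a function of sixteen bits.

**Lemma 5.3.** *Eight switches with $4J$ rounds, together with relays of total size $68J$, can be combined into a switch with $J$ rounds. Each new block is a union of sixteen old blocks, and its bit is $\mathsf H$ applied to theirs.*

*Proof.* Arrange the switches in two rows of four. New round $j$ uses old rounds $4j-3,\dots,4j$, which we call heights $1,\dots,4$. For each new round, add relays $S,U,V,X,Y$.

Within a row, direct each $\ell$-output to the switch on its left and each $r$-output to the switch on its right. Outputs leaving a row on the left go to the relay $U$ of their round, and those leaving on the right go to $V$. Write $\mathrm{Left}_c$ and $\mathrm{Right}_c$ for the first and last switch of row $c$. Direct the relays' incumbents as follows.

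| Relay | Destinations, in order of release |
|---|---|
| $S$ | three to $\mathrm{Left}_1$, three to $\mathrm{Left}_2$, three to $\mathrm{Right}_1$, three to $\mathrm{Right}_2$ |
| $U$ | $S,\ S,\ S,\ S,\ X,\ \mathrm{Left}_1,\ \mathrm{Left}_2,\ Y$ |
| $V$ | $X,\ \mathrm{Right}_2,\ \mathrm{Right}_1,\ Y,\ S,\ S,\ S,\ S$ |
| $X$ | $S$, then the new output $r_j$ |
| $Y$ | the new output $\ell_j$, then $S$ |

A new entrance directs its incumbents $2j-1$ and $2j$ to the relay $S$ of round $j$. Each round adds $34$ incumbents and $34$ seats.

If all outputs belonging to a round are released, each old switch receives eight students and each relay receives as many as its capacity. Complete rounds are therefore consistent, which handles even arrival counts. For $2j-1$ arrivals, complete the first $j-1$ rounds. It remains to find consistent counts within round $j$ when $S$ receives one student from the entrance.

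*A single row.* Suppose the relays send $\alpha$ students to its left end and $\omega$ to its right end, where $(\alpha,\omega)\in\{(4,0),(3,1)\}$. We show that the row can consistently send $\alpha-I$ students to $U$ and $\omega+I$ to $V$, where $I=I(\alpha,\omega)$.

Let switch $k$ release $a_k$ students leftward and $a'_k$ rightward. By Definition 5.1, the available pairs $(a_k,a'_k)$ are

- $(y,y)$ for $0\le y\le4$;
- $(y,y-1)$ if $\gamma_k(y)=0$;
- $(y-1,y)$ if $\gamma_k(y)=1$.

Consistency requires $a_k+a'_k=a'_{k-1}+a_{k+1}$, with $a'_0=\alpha$ and $a_5=\omega$.

If $I=0$, take $(a_k,a'_k)=(y_k,y_{k+1})$. If $I=1$, put $w_k=\min\{y_k,\omega+6-k\}$ and take $(a_k,a'_k)=(w_k-1,w_{k+1})$. The sequence $w$ runs from $\alpha$ to $\omega+1$ in steps of $0$ or $-1$, and $w_{k+1}=w_k$ implies $w_k=y_k$ and $\gamma_k(y_k)=1$. In both cases the pairs are available and consistent, with $a_1=\alpha-I$ and $a'_4=\omega+I$.

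*The whole round.* In *mode* $e\in\{0,1,2\}$, the first $e$ rows receive $(4,0)$ and the others receive $(3,1)$. The sum $I_e$ of the two values of $I$ is
$$I_0=\mathsf B_1+\mathsf B_2,\qquad I_1=\mathsf A_1+\mathsf B_2,\qquad I_2=\mathsf A_1+\mathsf A_2.$$
These sums increase in steps of at most one. Thus $\mathsf H=1$ implies that some mode has $I_e=1$, while $\mathsf H=0$ implies $I_0=2$ or $I_2=0$. In mode $e$, relay $U$ receives $6+e-I_e$ students and $V$ receives $2-e+I_e$. The resulting arrival counts are as follows.

| $(e,I_e)$ | $U$ | $V$ | $X$ | $Y$ | $S$ | Released output |
|---|---|---|---|---|---|---|
| $(0,2)$ | 4 | 4 | 1 | 1 | 6 | $\ell_j$ |
| $(0,1)$ | 5 | 3 | 2 | 0 | 6 | $r_j$ |
| $(1,1)$ | 6 | 2 | 2 | 0 | 6 | $r_j$ |
| $(2,1)$ | 7 | 1 | 2 | 0 | 6 | $r_j$ |
| $(2,0)$ | 8 | 0 | 1 | 1 | 6 | $\ell_j$ |

In every line, $S$ receives one student from the entrance, four from $U$, and one from $X$. Reading off the first table shows that $S,U,V$ send the rows exactly the students required by mode $e$. The counts are consistent, and $r_j$ is released exactly when $\mathsf H=1$.

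Let new block $j$ be the union of the sixteen old blocks on which $\mathsf H$ is defined. Keep all claims in the other old blocks valid. ∎

**Lemma 5.4.** *Every decision tree for $\mathsf H$ has depth at least nine.*

*Proof.* Suppose the first query is not one of the eight bits of $\mathsf A_1$ and $\mathsf A_2$. Take an input in which those eight bits are zero, so $\mathsf H=0$. Changing any one of them gives $\mathsf H=1$, because the other row still has $\mathsf B\le\mathsf A=0$. All eight must therefore be queried as well.

Suppose the first query is one of those eight bits, and answer $1$. Then $\mathsf H=\neg(\mathsf B_1\wedge\mathsf B_2)$. The definition of the walk gives two restrictions:
$$\gamma_2(3)=\gamma_3(3)=1\ \Longrightarrow\ \mathsf B=\gamma_1(3)\vee\bigl(\gamma_2(2)\wedge\gamma_3(2)\wedge\gamma_4(2)\bigr),$$
$$\gamma_2(2)=\gamma_3(2)=1\ \Longrightarrow\ \mathsf B=\gamma_4(2)\vee\bigl(\gamma_1(3)\wedge\gamma_2(3)\wedge\gamma_3(3)\bigr).$$
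Use the second in a row whose bit $\gamma_3(2)$ was queried, and the first otherwise. The result is a formula in eight unqueried bits, each occurring once. Its multilinear polynomial has degree eight, so eight further queries are necessary. ∎

### 5.3 The lower bound

**Theorem 5.5.** *Let $f\ge1$ and $\nu\ge11f^{5/4}$. There is a binary-tier market of size at most $\nu$ with the following property. Every deterministic procedure that always returns a matching stable under the fully verified priorities makes at least*
$$\frac{\nu f^{1/24}}{25}$$
*checks for some set of at most $f$ false claims.*

*Proof.* Call the switches of Lemma 5.2 level $0$, and obtain level $d+1$ from level $d$ by Lemma 5.3. Their sizes satisfy $s_0(J)=4L+4J$ and $s_{d+1}(J)=8s_d(4J)+68J$. By induction,
$$s_d(J)\le4\cdot8^dL+(7\cdot32^d-3)J.$$
A permitted pattern of a level-$d$ block has at most $16^d$ false claims.

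We claim that an adversary using permitted patterns can keep both values of a level-$d$ bit possible while fewer than $9^dL$ checks have been made. At level $0$ it answers "valid."

At level $d+1$, it uses the level-$d$ strategy separately in each of the sixteen old blocks. When an old block is about to receive its $(9^dL)$th check, the adversary treats this as a query to $\mathsf H$. It obtains a value for that bit from an adversary for $\mathsf H$ given by Lemma 5.4. It then fixes a permitted pattern with that value, consistent with its earlier answers. With fewer than $9^{d+1}L$ checks, at most eight bits are fixed and the others can still take either value. Both values of $\mathsf H$ therefore remain possible.

Now take a level-$d$ switch with one round and add one student who applies only to its entrance. Every stable matching has the same unmatched student, namely $r_1$ if the bit is $1$ and $\ell_1$ otherwise. Finding a stable matching thus requires $9^dL$ checks in the worst case.

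Choose $d=\lfloor\log_{16}f\rfloor$ and $L=\lfloor\nu/(11\cdot8^d)\rfloor$. Since $\nu\ge11\cdot32^d$, we have $L\ge4^d$. The market therefore has size at most $11\cdot8^dL\le\nu$, and at most $16^d\le f$ claims are false. Finally, $(9/8)^{24}>16$, so
$$9^dL\ge\frac\nu{22}\Bigl(\frac98\Bigr)^d\ge\frac\nu{22}\cdot\frac89\,f^{1/24}\ge\frac{\nu f^{1/24}}{25}.\qquad∎$$

Taking $f=\lfloor(\nu/11)^{4/5}\rfloor$ gives markets that require $\Omega(\nu^{31/30})$ checks. In the same markets, $f+n+m\le2\nu$ suitably chosen checks establish $\mu^C$, by Proposition 3.5. The additional cost comes from not knowing which claims to examine.

## 6 Discussion and conclusion

### 6.1 Scope of the analysis

The exponents $1/24$ and $2/3$ do not match, and we do not claim that either is optimal. The lower bound concerns deterministic procedures and the range $\nu\ge11f^{5/4}$. Its markets use school-specific baseline orders. It does not settle the cost of randomized procedures or of priorities drawn by lottery.

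The upper bound is asymptotic, and its constants are large. It is informative when students can file many claims. If each files only a few, blanket verification is already linear in $n$. Checks are perfect, sequential, and school specific, and we do not bound the number of rounds a batched implementation would need.

The upper bound uses only the fact that a failed claim leaves its claimant at a known lower priority. It therefore also covers known fallback tiers: assign the fallback tier to the baseline edge.

### 6.2 Conclusion

An authority can recover the fully verified deferred-acceptance matching without paying for a new audit of the market after every false claim. Verifying slightly imbalanced assignments limits the effect of each discovery, and combining their evidence yields the exact matching with $O(\nu(f+1)^{2/3}\log^2\nu)$ checks. For deterministic procedures and $\nu\ge11f^{5/4}$, a positive power of $f$ is unavoidable in the worst case, whichever stable matching is selected. Determining that power is the main open problem.
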